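\documentclass[11pt,onecolumn,letterpaper,twoside]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}

\newtheorem{Def}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Run}{Run}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Uset}{\mathcal{U}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{An $o(1/t^2)$ Convergence Rate from Simple Gradient Updates for Smooth Convex Programs with Nonlinear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies smooth convex programs with many nonlinear inequality constraints over a box or another bounded polyhedron. Methods that use one gradient, one projection and linear memory per iteration, such as that of Yu and Neely, have convergence rate $O(1/t)$ on these programs. The known routes to $O(1/t^2)$ need strong convexity, an assumed error bound, affine constraints, or costly subproblems. We give an algorithm with the same cheap iterations whose objective error and constraint violations are $o(1/t^2)$ on \emph{every} such program that has a Lagrange multiplier. No constraint qualification, strict complementarity or uniqueness is needed. If the program has growth of order $p>2$, the same algorithm has rate $O(t^{-2p/(p-2)})$, which is the optimal rate without constraints. The constants depend on condition numbers that we prove are always finite and that the algorithm does not need to know. For affine constraints this dependence is optimal among local gradient methods, up to a polylogarithmic factor.
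\end{abstract}

\section{Introduction}
We are interested in the following program with $n$ variables and $m$ constraints, where both numbers may be large:
\begin{align}
\text{minimize:}\quad & f(x) \label{eq:obj}\\
\text{subject to:}\quad & g_k(x)\le 0,\quad k\in\{1,\ldots,m\},\\
& x\in\X. \label{eq:set}
\end{align}
Write $g=[g_1,\ldots,g_m]^T$. The Lagrangian is $\Lag(x,\nu)=f(x)+\nu^Tg(x)$ and the dual function is $q(\nu)=\min_{x\in\X}\Lag(x,\nu)$. Norms are Euclidean, $\mathcal P$ denotes projection, and $[\cdot]_+$ is the componentwise positive part.

\begin{Assumption}[Basic Assumptions]\label{as:basic}~
\begin{itemize}
\item The set $\X\subset\mathbb R^n$ is a bounded polyhedron, e.g., a box or a simplex, of diameter at most $R>0$.
\item The functions $f$ and $g_k$ are convex on $\mathbb R^n$ and have Lipschitz gradients with moduli $L_f$ and $L_{g_k}$. Put $L_g=[L_{g_1},\ldots,L_{g_m}]^T$.
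\item On $\X$, the Jacobian of $g$ has spectral norm at most $\beta>0$.
\end{itemize}
\end{Assumption}

\begin{Assumption}[A Lagrange Multiplier]\label{as:dual}
The program is feasible, with optimal value $f^*$ and solution set $\X^*$. Some $\lambda^\dagger\ge0$ satisfies $q(\lambda^\dagger)=f^*$, and a number $M>0$ with $M\ge2\norm{\lambda^\dagger}$ is known.
\end{Assumption}

Both assumptions are in force throughout. Fix $L>0$ with $L\ge L_f+M\norm{L_g}$, let $\B=\{\nu\ge0:\norm\nu\le M\}$, and define
\[
F(x)=\max_{\nu\in\B}\Lag(x,\nu)=f(x)+M\norm{[g(x)]_+},\qquad \err(x)=F(x)-f^*.
\]
For $x\in\X$ we have $f^*\le\Lag(x,\lambda^\dagger)\le f(x)+\frac M2\norm{[g(x)]_+}$. Hence $\err$ controls both kinds of error:
\begin{equation}\label{eq:err}
|f(x)-f^*|\le\err(x),\qquad \norm{[g(x)]_+}\le\frac2M\err(x).
\end{equation}

\subsection{Large Scale Convex Programs}
At large scale it may be impossible to store the Jacobian of $g$, let alone to solve a subproblem built from it. Call an iteration \emph{simple} if it consists of one evaluation of $g$, one gradient $\nabla_x\Lag$, one projection onto $\X$, and $O(n+m)$ further operations and memory. Without the constraints $g_k$, Nesterov's method has error $O(1/t^2)$ after $t$ simple iterations. This paper asks whether that rate survives when the constraints are added.

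\subsection{Primal-Dual Type Methods}
Yu and Neely \cite{YN} obtained the rate $O(1/t)$ with simple iterations. They allow any compact convex $\X$, and they also use a known bound on a multiplier. Later methods \cite{HA,BDL} have the same rate, and reach $O(1/t^2)$ when $f$ is strongly convex. Ouyang and Xu \cite{OX} proved an $\Omega(1/t)$ lower bound in terms of the Euclidean parameters above. Their hard program changes with $t$, so it leaves open how fast a method can converge on each fixed program.

Faster rates are known under additional structure. Restarted methods converge linearly on linear programs \cite{AHLL}, and on nonlinear programs whose optimality conditions are assumed metrically subregular \cite{AW}. For constraints $Ax=b$, Zhu, Chen, Zhang and Wen \cite{ZCZW} give accelerated upper bounds, together with lower bounds, in terms of the condition number of $A$. Nonlinear constraints have no such fixed matrix, and the condition number of their Jacobian can diverge near a solution (Section~\ref{sec:degenerate}).

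\subsection{Lagrangian Dual Type Methods and Methods with Subproblems}
The augmented Lagrangian method \cite{Roc76} can be implemented with accelerated gradient steps. Its known bound for our programs is $O(1/\epsilon)$ steps for accuracy $\epsilon$ \cite{Xu21}, which is again the rate $O(1/t)$. Xu \cite{Xu22} reaches $\epsilon^{-1/2}$, up to logarithms, with a cutting plane method in the multiplier space, intended for small $m$. Zhang and Lan \cite{ZL} and Deng, Lan and Lin \cite{DLL} need only $O(\epsilon^{-1/2})$ gradient evaluations, but solve a constrained quadratic program in each iteration. The variant in \cite{ZL} that avoids these programs uses $O(1/\epsilon)$ matrix-vector products.

\subsection{New Algorithm}
Our algorithm is an augmented Lagrangian method with a fixed schedule. It first centers the multiplier, then \emph{lowers} the penalty, and finally raises it. Multipliers are computed from constraint values by one of two maps:
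\[
\pi_\lambda(w)=\mathcal P_{\B}[\lambda+w],\qquad
[\pi_{\rm c}(w)]_k=\min\Big\{M,\ \tfrac12\Big(w_k+\sqrt{w_k^2+M^2/m}\Big)\Big\}.
\]
Both cost $O(m)$, since $\mathcal P_\B$ takes the positive part and rescales it if its norm exceeds $M$. The vector $\pi_\lambda(\rho g(x))$ attains the maximum in the augmented Lagrangian
\begin{equation}\label{eq:AL}
\Phi_{\lambda,\rho}(x)=\max_{\nu\in\B}\Big\{\Lag(x,\nu)-\frac1{2\rho}\norm{\nu-\lambda}^2\Big\}.
\end{equation}
Algorithm~\ref{alg:run} performs $K$ simple iterations. Algorithm~\ref{alg:new} calls it repeatedly, with one extra evaluation of $f$ and $g$ per call.

\begin{algorithm}
\caption{$\Run(x_0,\pi,\rho,K)$}\label{alg:run}
Let $\Gamma=L+\rho\beta^2$ if $\pi=\pi_\lambda$, and $\Gamma=\sqrt m\,L+\rho\beta^2$ if $\pi=\pi_{\rm c}$. Set $x=z=x_0$. For $i=0,\ldots,K-1$, with $\theta=2/(i+2)$:
\begin{itemize}
\item Form $y=(1-\theta)x+\theta z$ and the multiplier $\nu=\pi(\rho g(y))$.
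\item Replace $z$ by $\mathcal P_\X\big[z-\frac{i+1}{2\Gamma}\nabla_x\Lag(y,\nu)\big]$.
\item Replace $x$ by $(1-\theta)x+\theta z$.
\end{itemize}
Return $x$.
\end{algorithm}

\begin{algorithm}
\caption{New Algorithm}\label{alg:new}
Take any $x^0\in\X$. In round $s=1,2,\ldots$, put $N=16^s$, $N_j=\lceil N/j^2\rceil$, $\rho_j=4^jL/\beta^2$ and $x_0=x^{s-1}$.
\begin{enumerate}
\item \emph{Centering.} Compute $x=\Run(x_0,\pi_{\rm c},\rho_s,N)$ and set $\lambda=\pi_{\rm c}(\rho_sg(x))$.
\item \emph{Falling penalties.} For $j=s,s-1,\ldots,1$, compute $x=\Run(x_0,\pi_\lambda,\rho_j,N_j)$ and replace $\lambda$ by $\pi_\lambda(\rho_jg(x))$.
\item \emph{Rising penalties.} Keep $\lambda$ fixed. For $j=1,\ldots,s^2$, compute $\Run(x_0,\pi_\lambda,\rho_j,N_j)$ and $\Run(x_{j-1},\pi_\lambda,\rho_j,N_j)$. Let $x_j$ be the output with the smaller value of $\Phi_{\lambda,\rho_j}$.
\item \emph{Safeguard.} Compute $x'=\Run(x_0,\pi_0,MN/(\beta R),N)$. Let $x^s$ be whichever of $x_{s^2}$ and $x'$ has the smaller value of $F$.
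\end{enumerate}
After $t$ iterations, report the output $\hat x(t)$ of the last completed round.
\end{algorithm}

The main result, Theorem~\ref{thm:rate}, is that every program satisfying Assumptions~\ref{as:basic} and \ref{as:dual} has
\[
|f(\hat x(t))-f^*|=o(1/t^2),\qquad \norm{[g(\hat x(t))]_+}=o(1/t^2).
\]
Theorem~\ref{thm:round} is the underlying nonasymptotic bound. Its constants depend on the program, as they must by \cite{OX}, and can be large. The safeguard preserves the uniform $O(1/t)$ bound in all cases.

The proof runs as follows. The falling penalties find a multiplier to accuracy $O(1/N)$. A run with a bounded penalty then gives a point whose augmented Lagrangian value is within $O(1/N^2)$ of $f^*$. This point may still violate the constraints by order $1/N$. The main step is to show that it lies within distance $O(1/N)$ of a point whose true error is $O(1/N^2)$. Runs with very large penalties can afford to travel so short a distance. For nonlinear constraints this geometric statement holds only at suitable multipliers, and the centering step finds one.

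Several ingredients are known. Algorithm~\ref{alg:run} and the safeguard are Nesterov's smoothing \cite{Nes05}, with the one-projection accelerated scheme described in \cite{Tseng}. Growth of the dual function is a standard source of fast multiplier convergence \cite{Roc23}. Wei, Yu, Ling and Neely \cite{WYLN} used it, as an assumption, to go below $O(1/\epsilon)$ for affine constraints. Inequality \eqref{eq:E2} is modeled on the sharpness condition of \cite{AHLL}. Wright \cite{Wright} moves to an interior multiplier to stabilize Newton type methods, and logarithmic barriers are known to select solutions of maximal support \cite{GY}. Our contribution is the decomposition in Section~\ref{sec:structure}, which holds without regularity assumptions, and the schedule that turns it into an accelerated rate.

\section{Preliminaries and Basic Analysis}
This section collects the guarantee of a single run and the facts about program \eqref{eq:obj}--\eqref{eq:set} that the analysis needs.

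\subsection{Preliminaries}
\begin{Lem}[Hoffman \cite{Hof}]\label{lm:hoffman}
If $P=\{x:Ax\le b\}$ is nonempty, then there is a constant $H$ with $\dist(x,P)\le H\norm{[Ax-b]_+}$ for all $x$.
\end{Lem}

\begin{Lem}[Goldman and Tucker \cite{GT}]\label{lm:GT}
If the linear program $\min\{c^Tx:Ax\le b\}$ has a solution, then it has a solution that strictly satisfies every inequality whose multiplier is zero in all dual solutions.
\end{Lem}

We also use the minimax theorem for a continuous convex-concave function on a product of convex sets, one of which is compact \cite{Sion}.

\subsection{Properties of a Run}
Associate with $\pi_\lambda$ the function $\omega(\nu)=\frac12\norm{\nu-\lambda}^2$ on $\B$. Associate with $\pi_{\rm c}$ the function
\begin{equation}\label{eq:barrier}
\omega(\nu)=\frac12\norm\nu^2-\frac{M^2}{4m}\sum_{k=1}^m\log\nu_k\quad\text{on }(0,M]^m.
\end{equation}
In both cases $\omega$ is strongly convex with modulus $1$, and $\pi(w)$ maximizes $w^T\nu-\omega(\nu)$.

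\begin{Lem}\label{lm:run}
Let $\Phi(x)=\max_\nu\{\Lag(x,\nu)-\omega(\nu)/\rho\}$ and $x=\Run(x_0,\pi,\rho,K)$. For all $u\in\X$ and all $\nu$ in the domain of $\omega$,
\begin{align}
\Phi(x)&\le\Phi(u)+\frac{2\Gamma}{K^2}\norm{u-x_0}^2,\label{eq:upper}\\
\Phi(x)&\ge\Lag(x,\nu)-\frac{\omega(\nu)}\rho+\frac1{2\rho}\norm{\nu-\pi(\rho g(x))}^2.\label{eq:lower}
\end{align}
\end{Lem}
\begin{IEEEproof}
Strong concavity in $\nu$ gives \eqref{eq:lower}. It also shows that $\pi$ is Lipschitz with modulus $1$. The function $\Phi$ is convex, and its gradient $\nabla_x\Lag(y,\pi(\rho g(y)))$ is therefore Lipschitz on $\X$ with modulus $\Gamma$.

Let $x,z$ and $x^+,z^+$ be the variables before and after iteration $i$. Then
\begin{align*}
\Phi(x^+)&\overset{(a)}\le(1-\theta)\Phi(x)+\theta\Big[\Phi(y)+\nabla\Phi(y)^T(z^+-y)+\frac\Gamma{i+1}\norm{z^+-z}^2\Big]\\
&\overset{(b)}\le(1-\theta)\Phi(x)+\theta\Big[\Phi(u)+\frac\Gamma{i+1}\big(\norm{u-z}^2-\norm{u-z^+}^2\big)\Big].
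\end{align*}
Here (a) uses smoothness, convexity, $x^+-y=\theta(z^+-z)$ and $\theta/2\le1/(i+1)$. Step (b) uses convexity and the fact that $z^+$ minimizes the strongly convex bracket in the first line over $\X$. Subtract $\Phi(u)$, multiply by $(i+1)(i+2)$ and sum over $i$. The output satisfies $K(K+1)[\Phi(x)-\Phi(u)]\le2\Gamma\norm{u-x_0}^2$.
\end{IEEEproof}

It will matter that \eqref{eq:upper} holds for every $u$, and not only for a minimizer.

\subsection{Properties from Strong Duality}\label{sec:structure}
Let $\Lambda=\{\nu\ge0:q(\nu)=f^*\}$ be the set of all multipliers, and let $\Lambda^*=\Lambda\cap\B$. Define
\[
\hat\lambda_k=\max_{\lambda\in\Lambda^*}\lambda_k,\qquad S=\{k:\hat\lambda_k>0\},\qquad S'=\{k\in S:g_k\text{ is not affine}\}.
\]
Every member of $\Lambda$ vanishes outside $S$, because a short step from $\lambda^\dagger$ towards it stays in $\Lambda^*$. Averaging $m$ maximizers gives a member of $\Lambda^*$ with $\lambda_k\ge\hat\lambda_k/m$ for all $k$.

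\begin{Def}[Central Multipliers]
A vector $\lambda\in\Lambda^*$ is \emph{central} if $\lambda_k\ge\hat\lambda_k/(4m)$ for all $k\in S'$. Let $\ell>0$ be the minimum of $\lambda_k$ over all central $\lambda$ and all $k\in S'$, with $\ell=M$ if $S'$ is empty. Put $\chi=M/\ell\ge1$.
\end{Def}

Fix a solution $x^\circ$. Let $\bar f$, $\bar g_k$ and $\bar\Lag(\cdot,\nu)$ be the linearizations at $x^\circ$ of $f$, $g_k$ and $\Lag(\cdot,\nu)$. Then
\begin{equation}\label{eq:Lambda}
\Lambda=\{\nu\ge0:\bar\Lag(x,\nu)\ge f^*\text{ for all }x\in\X\}.
\end{equation}
One inclusion follows from $\Lag\ge\bar\Lag$ and weak duality. For the other, if $\nu\in\Lambda$, then $x^\circ$ minimizes $\Lag(\cdot,\nu)$ over $\X$ with value $f^*$, and first order optimality applies.

We linearize only the objective and the constraints in $S$. Put $\tilde g_k=\bar g_k$ for $k\in S$ and $\tilde g_k=g_k$ otherwise. Then $\Lag=\tilde\Lag+D$, where
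\[
\tilde\Lag(x,\nu)=\bar f(x)+\nu^T\tilde g(x),\qquad
D(x,\nu)=(f-\bar f)(x)+\sum_{k\in S}\nu_k(g_k-\bar g_k)(x).
\]
Each term of $D$ is nonnegative when $\nu\ge0$. Define the compact convex set
\[
\Uset=\{u\in\X:\bar f(u)\le f^*,\ \tilde g(u)\le0\},
\]
which contains $x^\circ$. The next two lemmas show that $D$ behaves like an unconstrained smooth objective and that $\tilde\Lag$ behaves like the Lagrangian of a linear program.

\begin{Lem}\label{lm:remainder}
Let $\nu\in\B$ and $\lambda^*\in\Lambda^*$.
\begin{enumerate}
\item For $x\in\X$, we have $\tilde\Lag(x,\lambda^*)\ge f^*$, and so $D(x,\lambda^*)\le\Lag(x,\lambda^*)-f^*$.
\item The function $\sqrt{D(\cdot,\nu)}$ vanishes on $\X^*$ and is Lipschitz with modulus $\sqrt{L/2}$.
\item If $\lambda^*$ is central and $u\in\Uset$, then $\Lag(u,\nu)-f^*\le(1+\norm{\nu-\lambda^*}/\ell)\,D(u,\lambda^*)$.
\end{enumerate}
\end{Lem}
\begin{IEEEproof}
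\begin{enumerate}
\item Since $\lambda^*$ vanishes outside $S$, we have $\tilde\Lag(\cdot,\lambda^*)=\bar\Lag(\cdot,\lambda^*)$. Apply \eqref{eq:Lambda}.
\item Apply part 1 at a solution, with a multiplier that is positive on all of $S$. It shows that $f-\bar f$ and all $g_k-\bar g_k$, $k\in S$, vanish there. Next, $D=D(\cdot,\nu)$ is nonnegative on $\mathbb R^n$ and has an $L$-Lipschitz gradient. A gradient step shows that $\norm{\nabla D}^2\le2LD$. Hence
\[
D(u)\le D(x)+\sqrt{2LD(x)}\norm{u-x}+\tfrac L2\norm{u-x}^2=\big(\sqrt{D(x)}+\sqrt{L/2}\,\norm{u-x}\big)^2.
\]
\item Since $\tilde\Lag(u,\nu)\le f^*$, the left side is at most $D(u,\nu)$. Affine constraints do not contribute to $D$. For $k\in S'$ we have $\lambda_k^*\ge\ell$, and so $\nu_k\le(1+\norm{\nu-\lambda^*}/\ell)\lambda^*_k$.
\end{enumerate}
\end{IEEEproof}

\begin{Lem}[The Condition Number Is Finite]\label{lm:kappa}
There is a number $\kappa\ge1$ with the following two properties. For all $x^*\in\X^*$ and $\nu\in\B$,
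\begin{equation}\label{eq:E1}
\min_{u\in\X}\Big\{\Lag(u,\nu)+\frac L2\norm{u-x^*}^2\Big\}\le f^*-\frac{\beta^2}{2L\kappa^2}\dist(\nu,\Lambda^*)^2.
\end{equation}
For all $\lambda^*\in\Lambda^*$, $x\in\X$ and $0<\tau\le M$,
\begin{equation}\label{eq:E2}
\max_{\nu\in\B,\ \norm{\nu-\lambda^*}\le\tau}\Lag(x,\nu)\ge f^*+\frac{\beta\tau}\kappa\dist(x,\Uset).
\end{equation}
\end{Lem}
\begin{IEEEproof}
The positive constants $c_i$ below depend on the program, but not on $x^*,\nu,\lambda^*,x$ or $\tau$.

\emph{Proof of \eqref{eq:E1}.} Let $d=\dist(\nu,\Lambda^*)$ and $d'=\dist(\nu,\Lambda)$. The point of $\Lambda$ nearest to $\nu$ has norm at most $M+d'$. Move it a fraction $d'/(M/2+d')$ of the way to $\lambda^\dagger$. It arrives in $\Lambda^*$ after traveling at most $3d'$, so $d\le4d'$.

In \eqref{eq:Lambda} it suffices to let $x$ range over the vertices of $\X$. This is a finite linear system in $\nu$. Lemma~\ref{lm:hoffman} therefore gives $y\in\X$ with $\bar\Lag(y,\nu)\le f^*-c_1d$ (take $y=x^\circ$ if $d=0$). For $\theta\in(0,1]$, the point $y'=x^\circ+\theta(y-x^\circ)$ satisfies
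\[
\tilde\Lag(y',\nu)=\bar\Lag(y',\nu)+\sum_{k\notin S}\nu_k(g_k-\bar g_k)(y')\le f^*-\theta c_1d+\tfrac12\theta^2R^2\norm{L_g}\,d.
\]
Here we used $\bar\Lag(x^\circ,\nu)\le f^*$ and the fact that the part of $\nu$ outside $S$ has norm at most $d$. A small $\theta$, independent of $\nu$, gives $\tilde\Lag(y',\nu)\le f^*-c_2d$.

Now let $u=x^*+\eta(y'-x^*)$ with $\eta\in[0,1]$. The function $\tilde\Lag(\cdot,\nu)$ is convex and is at most $f^*$ at $x^*$. Part 2 of Lemma~\ref{lm:remainder} gives $D(u,\nu)\le\frac L2\norm{u-x^*}^2$. Thus
\[
\Lag(u,\nu)+\tfrac L2\norm{u-x^*}^2\le f^*-\eta c_2d+L\eta^2R^2.
\]
Take $\eta=c_3d$ with $c_3=\min\{c_2/(2LR^2),1/(2M)\}$, which is allowed because $d\le2M$. The right side is then at most $f^*-c_2c_3d^2/2$.

\emph{Proof of \eqref{eq:E2}.} Consider the linear program $\min\{\bar f(x):\bar g(x)\le0,\ x\in\X\}$. By \eqref{eq:Lambda}, $x^\circ$ solves it, its value is $f^*$, and its multipliers for $\bar g$ form the set $\Lambda$. By Lemma~\ref{lm:GT} it has a solution $w'$ with $\bar g_k(w')<0$ for all $k\notin S$. For $w=x^\circ+\theta(w'-x^\circ)$ and $k\notin S$,
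\[
g_k(w)=(1-\theta)g_k(x^\circ)+\theta\bar g_k(w')+O(\theta^2).
\]
Fix a small $\theta$ such that $g_k(w)\le-c_4$ for all $k\notin S$. The point $w$ lies in the polyhedron
\[
P=\{u\in\X:\bar f(u)\le f^*,\ \bar g_k(u)\le0\text{ for }k\in S\}.
\]

Let $x\in\X$ and $V=[\bar f(x)-f^*]_++\norm{[\tilde g(x)]_+}$. Lemma~\ref{lm:hoffman} gives $x'\in P$ with $\norm{x-x'}\le c_5V$. Then $g_k(x')\le v:=(1+\beta c_5)V$ for $k\notin S$. Moving $x'$ a fraction $v/(v+c_4)$ of the way to $w$ gives a point of $\Uset$, by convexity. Hence $\dist(x,\Uset)\le c_6V$.

Let $\nu'$ maximize $\tilde\Lag(x,\cdot)$ over $\B$. Then
\[
\tilde\Lag(x,\nu')-f^*=\bar f(x)-f^*+M\norm{[\tilde g(x)]_+}
\overset{(a)}\ge\max\Big\{\bar f(x)-f^*,\ \frac M2\norm{[\tilde g(x)]_+}\Big\}\ge c_7\dist(x,\Uset),
\]
where (a) uses $\tilde\Lag(x,\lambda^\dagger)\ge f^*$. The vector $\nu=\lambda^*+\frac\tau{2M}(\nu'-\lambda^*)$ lies in $\B$ and is within $\tau$ of $\lambda^*$. Since $\tilde\Lag(x,\lambda^*)\ge f^*$, we get
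\[
\Lag(x,\nu)\ge\tilde\Lag(x,\nu)\ge f^*+\frac{c_7\tau}{2M}\dist(x,\Uset).
\]
Both inequalities now hold for all sufficiently large $\kappa$.
\end{IEEEproof}

\section{Convergence Rate Analysis of Algorithm~\ref{alg:new}}
Fix $\kappa$ as in Lemma~\ref{lm:kappa} and put $j_0=\lceil\log_2(32\kappa)\rceil$. We analyze one round, with an arbitrary starting point $x_0\in\X$. Let $x^*$ be the solution nearest to $x_0$ and let $r=\norm{x_0-x^*}$. Call the round \emph{late} if $s\ge2j_0$ and
\begin{equation}\label{eq:late}
2\kappa MN^{-1/4}+(3m^{1/4}+5s^2)\frac{LR}\beta N^{-1/2}\le\frac{\hat\lambda_k}{4m}\quad\text{for all }k\in S'.
\end{equation}
A round is late once $N$ exceeds a fixed polynomial in $\kappa$, $m$ and $\max_{k\in S'}(M+LR/\beta)/\hat\lambda_k$. For affine constraints, \eqref{eq:late} is vacuous.

Dividing $f$ by $L$ and $g$ by $\beta$ multiplies $M$ and all multipliers by $\beta/L$, and all penalties by $\beta^2/L$. It does not change the primal iterates, $\kappa$, $\chi$, or which rounds are late. \emph{In Lemmas~\ref{lm:center}--\ref{lm:rise} and the proof of Theorem~\ref{thm:round} we therefore assume $L=\beta=1$.} Then $\rho_j=4^j$, and $\Gamma\le2\rho_j$ in Steps 2 and 3. The letter $C$ denotes absolute constants.

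\subsection{The Centering Step}
\begin{Lem}\label{lm:center}
Let $\lambda^{\rm c}$ be the multiplier produced by Step 1. There is $\nu^\circ\in\B$ such that
\[
\nu^\circ_k\ge\frac{\hat\lambda_k}{2m}\ \text{ for all }k,\qquad
\dist(\nu^\circ,\Lambda^*)\le\kappa MN^{-1/4},\qquad
\norm{\lambda^{\rm c}-\nu^\circ}\le3m^{1/4}RN^{-1/2}.
\]
\end{Lem}
\begin{IEEEproof}
Here $\rho=\sqrt N$ and $\omega$ is given by \eqref{eq:barrier}. Let $\nu^\circ$ maximize $q-\omega/\rho$ over $(0,M]^m$. Take $\lambda'\in\Lambda^*$. Optimality of $\nu^\circ$ along the segment towards $\lambda'$, together with concavity of $q$, gives
\[
0\le\rho[f^*-q(\nu^\circ)]\le\nabla\omega(\nu^\circ)^T(\lambda'-\nu^\circ)
=(\nu^\circ)^T\lambda'-\norm{\nu^\circ}^2+\frac{M^2}4-\frac{M^2}{4m}\sum_k\frac{\lambda'_k}{\nu^\circ_k}.
\]
The choice $\lambda'=\lambda^\dagger$ gives $\norm{\nu^\circ}^2\le\frac M2\norm{\nu^\circ}+\frac{M^2}4$, so $\nu^\circ\in\B$. For general $\lambda'$ we have $(\nu^\circ)^T\lambda'-\norm{\nu^\circ}^2\le M^2/4$, and so
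\[
\rho[f^*-q(\nu^\circ)]+\frac{M^2}{4m}\sum_k\frac{\lambda'_k}{\nu^\circ_k}\le\frac{M^2}2.
\]
The bound on the sum gives the first claim. The bound on $f^*-q(\nu^\circ)$, combined with \eqref{eq:E1}, gives the second.

By the minimax theorem, $\min_\X\Phi=q(\nu^\circ)-\omega(\nu^\circ)/\rho$. Apply \eqref{eq:lower} with $\nu=\nu^\circ$, and then \eqref{eq:upper} with a minimizer $u$:
\[
\norm{\lambda^{\rm c}-\nu^\circ}^2\le2\rho\big[\Phi(x)-\min_\X\Phi\big]\le\frac{4\rho(\sqrt m+\rho)R^2}{N^2}\le\frac{8\sqrt m\,R^2}N.
\]
This is the third claim.
\end{IEEEproof}

\subsection{An Upper Bound on the Multiplier Error}
\begin{Lem}\label{lm:fall}
Suppose that stage $j$ of Step 2 replaces $\lambda$ by $\lambda^+$. For all $\lambda'\in\Lambda^*$,
\[
\norm{\lambda^+-\lambda'}^2\le\norm{\lambda-\lambda'}^2-\frac{\rho_j}{\kappa^2+\rho_j}\dist(\lambda,\Lambda^*)^2+16^{j+1}j^4\frac{r^2}{N^2}.
\]
\end{Lem}
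\begin{IEEEproof}
Write $\rho=\rho_j$ and $\Phi=\Phi_{\lambda,\rho}$. Since $j\le s$, we have $N_j\ge16^s/s^2\ge4\sqrt\rho$. The output $x$ of the run satisfies
\begin{align*}
\Phi(x)-\frac{8\rho r^2}{N_j^2}
&\overset{(a)}\le\min_{u\in\X}\Big\{\Phi(u)+\frac12\norm{u-x^*}^2\Big\}\\
&\overset{(b)}\le f^*-\min_{\nu\in\B}\Big\{\frac{\dist(\nu,\Lambda^*)^2}{2\kappa^2}+\frac{\norm{\nu-\lambda}^2}{2\rho}\Big\}
\overset{(c)}\le f^*-\frac{\dist(\lambda,\Lambda^*)^2}{2(\kappa^2+\rho)}.
\end{align*}
Here (a) uses \eqref{eq:upper} and $\norm{u-x_0}^2\le2\norm{u-x^*}^2+2r^2$. Step (b) uses the minimax theorem and \eqref{eq:E1}. Step (c) uses $\dist(\lambda,\Lambda^*)\le\dist(\nu,\Lambda^*)+\norm{\nu-\lambda}$ and the Cauchy--Schwarz inequality.

On the other hand, \eqref{eq:lower} and $\Lag(x,\lambda')\ge f^*$ give
\[
2\rho[\Phi(x)-f^*]\ge\norm{\lambda^+-\lambda'}^2-\norm{\lambda-\lambda'}^2.
\]
Combine the two bounds and use $N_j\ge N/j^2$.
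\end{IEEEproof}

From now on $\lambda\in\B$ is the multiplier at the end of Step 2, $\lambda^*$ is its projection onto $\Lambda^*$, and $d=\norm{\lambda-\lambda^*}$. Define $\delta>0$ by
\begin{equation}\label{eq:delta}
\delta^2=4^{j_0}j_0^4\frac{r^2}{N^2}+M^22^{-s^2/4}.
\end{equation}

\begin{Lem}\label{lm:dual}
In a late round, $\lambda^*$ is central and $d\le C2^{j_0}\delta$.
\end{Lem}
\begin{IEEEproof}
Let $\lambda'$ be the projection of $\nu^\circ$ onto $\Lambda^*$. The last terms in Lemma~\ref{lm:fall} sum to at most $18s^4R^2/N$, so $\norm{\lambda-\lambda'}\le\norm{\lambda^{\rm c}-\lambda'}+5s^2RN^{-1/2}$. Since $\norm{\lambda^*-\lambda'}\le\norm{\lambda-\lambda'}$,
\[
\norm{\lambda^*-\nu^\circ}\le2\dist(\nu^\circ,\Lambda^*)+\norm{\lambda^{\rm c}-\nu^\circ}+5s^2RN^{-1/2}.
\]
By Lemma~\ref{lm:center} and \eqref{eq:late}, this is at most $\hat\lambda_k/(4m)$ for each $k\in S'$. As $\nu^\circ_k\ge\hat\lambda_k/(2m)$, the multiplier $\lambda^*$ is central.

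Let $d_j$ be the distance to $\Lambda^*$ after stage $j$, so that $d_s\le2M$ and $d_1=d$. For $j<s$, Lemma~\ref{lm:fall} with the nearest $\lambda'$ gives
\[
d_j^2\le\gamma_jd_{j+1}^2+16^{j+1}j^4\frac{r^2}{N^2},\qquad
\gamma_j=\frac{\kappa^2}{\kappa^2+4^j}\le\min\Big\{1,\frac{4^{j_0-j}}{1024}\Big\}.
\]
Therefore
\[
d^2\le4M^2\prod_{j=1}^{s-1}\gamma_j+\frac{r^2}{N^2}\sum_{j=1}^{s-1}16^{j+1}j^4\prod_{i=1}^{j-1}\gamma_i.
\]
The first product is at most $2^{-(s-j_0)^2}\le2^{-s^2/4}$. From $j=j_0$ on, consecutive terms of the sum have ratio at most $16\cdot16/1024=1/4$. The sum is thus at most $C16^{j_0}j_0^4$, which proves the bound on $d$.
\end{IEEEproof}

\subsection{The Effect of Raising the Penalty}
Write $\Phi_j=\Phi_{\lambda,\rho_j}$, and define $e_j\ge0$ for the points $x_j$ of Step 3 by
\[
e_j^2=\Phi_j(x_j)-f^*+d^2/\rho_j.
\]
Since $\norm{\nu-\lambda}^2\le2\norm{\nu-\lambda^*}^2+2d^2$, definition \eqref{eq:AL} gives
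\begin{equation}\label{eq:ej}
e_j^2\ge\Lag(x_j,\nu)-f^*-\norm{\nu-\lambda^*}^2/\rho_j\quad\text{for all }\nu\in\B.
\end{equation}
The choice $\nu=\lambda^*$ and Lemma~\ref{lm:remainder} give $e_j^2\ge D(x_j,\lambda^*)\ge0$, so $e_j$ is well defined. The next lemma shows that quadrupling the penalty barely increases $e_j$.

\begin{Lem}\label{lm:rise}
In a late round, if $j_0\le j<s^2$ and $2^je_j\le\ell$, then
\[
e_{j+1}\le e_j\Big(1+2^{j_0-j}+\frac{8\cdot2^je_j}\ell+\frac{8\kappa}{N_{j+1}}\Big)+2^{-j}d.
\]
\end{Lem}
\begin{IEEEproof}
Let $u$ be the projection of $x_j$ onto $\Uset$, and let $a=\norm{u-x_j}$. By \eqref{eq:ej} and \eqref{eq:E2}, $e_j^2\ge\tau a/\kappa-\tau^2/4^j$ for all $\tau\in(0,M]$. Take $\tau=2^je_j\le\ell\le M$, or let $\tau\to0$ if $e_j=0$. This gives
\begin{equation}\label{eq:a}
a\le2\kappa2^{-j}e_j.
\end{equation}
Put $G=D(u,\lambda^*)$. By part 2 of Lemma~\ref{lm:remainder} and $2\kappa\le2^{j_0}$,
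\begin{equation}\label{eq:G}
\sqrt G\le e_j+a\le(1+2^{j_0-j})e_j\le2e_j.
\end{equation}
Let $\rho=\rho_{j+1}$. For every $\nu\in\B$,
\[
\Lag(u,\nu)-f^*\overset{(a)}\le G+\frac G\ell\big(\norm{\nu-\lambda}+d\big)
\overset{(b)}\le G+\frac{\rho G^2}{\ell^2}+\frac{\norm{\nu-\lambda}^2+d^2}{2\rho}.
\]
Here (a) is part 3 of Lemma~\ref{lm:remainder}, which applies because $\lambda^*$ is central, and (b) is Young's inequality used twice. Hence $\Phi_{j+1}(u)\le f^*+G+\rho G^2/\ell^2+d^2/(2\rho)$. Apply \eqref{eq:upper} with this $u$ to the run that starts at $x_j$:
\[
e_{j+1}^2\le G+\frac{\rho G^2}{\ell^2}+\frac{4\rho a^2}{N_{j+1}^2}+\frac{3d^2}{2\rho}.
\]
Take square roots term by term, and substitute $\sqrt\rho=2^{j+1}$, \eqref{eq:a} and \eqref{eq:G}.
\end{IEEEproof}

\subsection{Objective Value and Constraint Violations}
\begin{Thm}[Error After One Round]\label{thm:round}
Round $s$ of Algorithm~\ref{alg:new} uses at most $8N$ simple iterations, where $N=16^s$. If it is late, then for every starting point $x_0\in\X$,
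\begin{equation}\label{eq:main}
\err(x^s)\le C\chi^2\Big(\kappa^2\log^4(2\kappa)\,\frac{L\dist(x_0,\X^*)^2}{N^2}+\frac{\beta^2M^2}L\,2^{-s^2/4}\Big),
\end{equation}
where $C$ is an absolute constant. The last term decays faster than every power of $N$.
\end{Thm}
\begin{IEEEproof}
The number of iterations is at most $2N+3\sum_{j\le s^2}(N/j^2+1)\le8N$.

At stage $j_0$ of Step 3, apply \eqref{eq:upper} with $u=x^*$ to the run that starts at $x_0$. Since $\Phi_{j_0}(x^*)\le f^*$,
\[
e_{j_0}^2\le4\cdot4^{j_0}j_0^4r^2/N^2+4^{-j_0}d^2.
\]
By Lemma~\ref{lm:dual}, $e_{j_0}+2^{1-j_0}d\le C_0\delta$ for an absolute constant $C_0>0$. Put $E=\exp(4)C_0\delta$. Let $j^*$ be the smaller of $s^2$ and the first $j\ge j_0$ with $2^jE>\ell/16$.

We claim that $e_j\le E$ for $j_0\le j\le j^*$. Summing over $j_0\le j<j^*$, we have
\[
\sum_j2^{j_0-j}\le2,\qquad\sum_j\frac{8\cdot2^jE}\ell\le1,\qquad\sum_j\frac{8\kappa}{N_{j+1}}\le\frac{8\kappa s^6}{16^s}\le1.
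\]
The last inequality uses $32\kappa\le2^{s/2}$ and $s\ge10$, which follow from $s\ge2j_0$. If the claim holds up to some $j<j^*$, then Lemma~\ref{lm:rise} applies at stages $j_0,\ldots,j$ and yields
\[
e_{j+1}\le\exp(4)\big(e_{j_0}+2^{1-j_0}d\big)\le E.
\]
This proves the claim by induction.

It remains to treat the stages after $j^*$. Any two points of $\B$ are at squared distance at most $2M^2$, so $\Phi_j\le F\le\Phi_j+M^2/\rho_j$. Apply \eqref{eq:upper} with $u=x_j$ to the run that starts at $x_j$:
\[
\Phi_{j+1}(x_{j+1})\le\Phi_{j+1}(x_j)\le F(x_j)\le\Phi_j(x_j)+M^24^{-j}.
\]
Summing from $j^*$ on gives $\err(x_{s^2})\le E^2+\frac43M^24^{-j^*}$. Either $j^*=s^2$, and then $M^24^{-j^*}\le\delta^2$, or else $M^24^{-j^*}\le256\chi^2E^2$. In both cases $\err(x^s)\le\err(x_{s^2})\le C\chi^2\delta^2$. Finally, substitute \eqref{eq:delta}, use $2^{j_0}\le64\kappa$, and undo the normalization.
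\end{IEEEproof}

\subsection{Convergence Rate of Algorithm~\ref{alg:new}}
Chaining the rounds gives the main result.

\begin{Thm}\label{thm:rate}
Under Assumptions~\ref{as:basic} and \ref{as:dual}, the output of Algorithm~\ref{alg:new} after $t$ simple iterations has the following properties.
\begin{enumerate}
\item For all $t\ge128$, $\err(\hat x(t))\le C(LR^2/t^2+\beta MR/t)$, where $C$ is an absolute constant.
\item As $t\to\infty$, $\err(\hat x(t))=o(1/t^2)$.
\item If $\err(x)\ge c\dist(x,\X^*)^p$ on $\X$ for some $c>0$ and $p>2$, then $\err(\hat x(t))=O(t^{-2p/(p-2)})$. If this growth holds with $p=2$, the error decays faster than every power of $t$.
\end{enumerate}
By \eqref{eq:err}, the objective error $|f(\hat x(t))-f^*|$ and the violation $\norm{[g(\hat x(t))]_+}$ obey the same rates.
\end{Thm}
\begin{IEEEproof}
If round $s$ is the last completed one, then $t<8\sum_{i\le s+1}16^i<137N$. It therefore suffices to prove the bounds for $x^s$, with $N$ in place of $t$.
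\begin{enumerate}
\item Let $\rho=MN/(\beta R)$. Since $\Phi_{0,\rho}\le F\le\Phi_{0,\rho}+M^2/(2\rho)$, inequality \eqref{eq:upper} with $u=x^*$ gives $\err(x^s)\le\err(x')\le2LR^2/N^2+3\beta MR/N$.
\item The function $\err$ is continuous on the compact set $\X$ and vanishes only on $\X^*$. Part 1 thus implies $\dist(x^{s-1},\X^*)\to0$. All but finitely many rounds are late, so \eqref{eq:main} gives $N^2\err(x^s)\to0$.
\item By \eqref{eq:main}, there is a constant $c'$ such that, for all large $s$,
\[
\err(x^s)\le c'\,256^{-s}\err(x^{s-1})^{2/p}+c'\,2^{-s^2/4}.
\]
Put $\alpha=p/(p-2)$ and $b_s=256^{\alpha s}\err(x^s)$. Since $\alpha-1=2\alpha/p$, we obtain $b_s\le c'\,256^{\alpha-1}b_{s-1}^{2/p}+o(1)$. As $2/p<1$, the sequence $b_s$ is bounded, which is the claimed rate. On the bounded set $\X$, growth of order $2$ implies growth of every order $p>2$. Letting $p$ approach $2$ gives the last statement.
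\end{enumerate}
\end{IEEEproof}

The exponent in part 3 is the optimal dimension-free exponent for smooth convex minimization with growth of order $p$ and no functional constraints \cite{NN,RdA}.

\subsection{Practical Implementations}
Algorithm~\ref{alg:new} uses only $L$, $\beta$, $M$ and $R$. The quantities $\kappa$, $\chi$, $S$ and $p$ appear only in the analysis. If a point $\bar x\in\X$ with $g(\bar x)<0$ is available, every multiplier has norm at most $[f(\bar x)-\min_\X f]/\min_k\{-g_k(\bar x)\}$ \cite{NO}. This supplies $M$, as it supplies the step size in \cite{YN}.

The theorems themselves do not need such a point, so an affine equation can be entered as two inequalities. A ball, an ellipsoid, or another set given by smooth convex inequalities can be moved into $g$, with $\X$ an enclosing box, provided the resulting program satisfies Assumption~\ref{as:dual}.

The analysis is in exact arithmetic, and the last penalties of Step 3 are very large. If that step is stopped at a stage $j\ge j_0$, the same proof gives \eqref{eq:main} with the additional term $2M^2/\rho_j$.

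\section{Examples}
\subsection{Affine Constraints: The Factor $\kappa^2$ Is Necessary}
Consider homogeneous equations, each written as two inequalities. Say that a coordinate is \emph{reached} once it has been nonzero in a computed gradient $\nabla_x\Lag$. Call a method \emph{local} if it obeys two rules:
\begin{itemize}
\item Its query points and its output are zero in all coordinates not yet reached.
\item It gives equal multipliers to the two halves of an equation until a coordinate of that equation is reached.
\end{itemize}
On a box, when started at $0$, both Algorithm~\ref{alg:new} and the algorithm of \cite{YN} are local. The next construction adapts the path argument of Scaman et al.\ \cite{Scaman} to our condition number. See \cite{ZCZW} for a related lower bound.

\begin{Thm}\label{thm:lower}
For all integers $t\ge b\ge1$, there is a quadratic program over a box with $L=2$, $\beta=3$, $M=b^2$, $\chi=1$ and $\kappa=9b$ on which the output $x$ of every local method after $t$ gradients satisfies
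\[
\err(x)\ge\frac{\kappa^2L\dist(0,\X^*)^2}{35000\,t^2}.
\]
\end{Thm}
\begin{IEEEproof}
Let $J=\lfloor t/b\rfloor+2\le3t/b$. The variables $x_{i,j}\in[-2M,2M]$ are indexed by blocks $1\le i\le3b$ and levels $1\le j\le J$. With the convention $x_{i,0}=1$, let
\[
f(x)=\frac12\sum_{i\le b}\ \sum_{j\text{ odd}}(x_{i,j}-x_{i,j-1})^2+\frac12\sum_{i>2b}\ \sum_{j\text{ even}}(x_{i,j}-x_{i,j-1})^2.
\]
The equations $Ax=0$ are $x_{i,j}=x_{i+1,j}$, and $g(x)=(Ax,-Ax)$. The matrix $A$ has full row rank. Its singular values lie between $2\sin(\pi/(6b))\ge2/(3b)$ and $2$. The unique solution $x^*$ is the all-ones vector, $f^*=0$, and $\Lambda$ consists of the nonnegative pairs $(\nu^+,\nu^-)$ with $\nu^+=\nu^-$.

We first check that $\kappa=9b$ is admissible. For $\nu\in\B$ put $y=\nu^+-\nu^-$, so that $\dist(\nu,\Lambda^*)\le\norm y\le M$. The point $u=x^*-A^Ty/4$ lies in the box, and it makes the braces in \eqref{eq:E1} at most $-\norm{A^Ty}^2/8\le-\norm y^2/(18b^2)$. This gives \eqref{eq:E1}. Next, $\Uset=\{u\in\X:Au=0\}$. Averaging the blocks of $x$ gives $\bar x\in\Uset$ with $\norm{x-\bar x}\le\frac{3b}2\norm{Ax}$. The multiplier $\nu$ at the end of the proof of Lemma~\ref{lm:kappa} has $\Lag(x,\nu)\ge\frac\tau2\norm{Ax}$. This gives \eqref{eq:E2}.

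The levels are reached in order. An odd level is first reached in a block $i\le b$, and an even level in a block $i>2b$. Before the next level can be reached, the current one must spread to the opposite group of blocks, and it spreads by at most one block per gradient. So at most $1+\lfloor t/b\rfloor<J$ levels are reached, and the output has $x_{i,J}=0$ for all $i$.

The Cauchy--Schwarz inequality now gives $f(\bar x)\ge b/(2J)$. Since $\sqrt f$ is Lipschitz with modulus $1$,
\[
\sqrt{f(x)}+\frac{3b}2\norm{Ax}\ge\sqrt{b/(2J)}.
\]
One of the two terms is at least half of the right side. In either case $\err(x)=f(x)+b^2\norm{Ax}\ge b/(8J)$. Substituting $\norm{x^*}^2=3bJ$ and $J\le3t/b$ proves the theorem.
\end{IEEEproof}

On these programs, lateness and the last term of \eqref{eq:main} depend only on $b$ and $s$. Hence for each $b$ and all large $t$, Theorems~\ref{thm:round} and \ref{thm:lower} agree up to a factor $O(\log^4(2\kappa))$.

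\subsection{A Degenerate Program with a Quadratic Constraint}\label{sec:degenerate}
This example shows why the analysis needs a central multiplier. Minimize $-x_2$ over $[-1,1]^2$ subject to
\[
x_2\le0,\qquad x_2+x_1^2\le0.
\]
The solution is $0$, and the multipliers are the nonnegative pairs with $\lambda_1+\lambda_2=1$. At $x=(h,0)$ the Jacobian has rows $(0,1)$ and $(2h,1)$, so its condition number diverges as $h\to0$.

For the noncentral multiplier $\lambda=(1,0)$ we have $\Phi_{\lambda,\rho}(x)\le\rho h^4/2$. Yet every $u\in\X$ within distance $h/2$ of $x$ has $\err(u)\ge\Lag(u,(0,1))=u_1^2\ge h^2/4$. With $h=N^{-1/2}$ and $\rho$ fixed, the augmented Lagrangian error is $O(1/N^2)$, but no point within distance $O(1/N)$ has true error $o(1/N)$. A central multiplier excludes this, because it has $\lambda_2\ge1/8$ and so $\Phi_{\lambda,\rho}(x)\ge h^2/8$.

\section{Conclusion}
Over a bounded polyhedron, every smooth convex program with a Lagrange multiplier can be solved at rate $o(1/t^2)$ using one gradient, one projection and linear memory per iteration. The same algorithm attains the optimal unconstrained exponent under growth of any order $p>2$ and keeps the uniform $O(1/t)$ guarantee. The reason is that the Lagrangian always splits into a part with the error bounds of a linear program and a smooth remainder that a central multiplier controls. We do not know whether the factor $\chi^2$ is necessary, and the proof does not cover a general convex set $\X$ that is given only through its projection.

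\begin{thebibliography}{99}
\bibitem{Xu22} Y. Xu, ``First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems,'' arXiv:2010.02282, 2020.
\end{thebibliography}

\end{document}
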